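\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\bf Fixed Point Methods with Compressed Iterates:\\ A Proof by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chraibi, Khaled, Kovalev, Richt\'arik, Salim and Tak\'a\v{c} for variance reduced fixed point iterations with compressed iterates. The proof expands the Lyapunov function once and completes a square, with no auxiliary recursion. It keeps the original Lyapunov function, stepsizes and rate. It also keeps the original additive constant, unless the maps are noisy at the solution and the stepsize is large. In that regime the published statement can fail, and the same proof supplies the missing term, which is optimal up to an absolute factor.
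\end{abstract}

\section{Introduction}

In federated learning, models are often compressed before they travel between the devices and the server. Chraibi et al.~\cite{source} describe this situation as the search for a fixed point of an average of $n$ random maps, each held by one node. In their variance reduced method, a node compresses the difference between its local iterate and a shift that it learns along the way. Their main result, \cite[Theorem~4]{source}, asserts linear convergence for every compression variance $\omega$, up to a term proportional to the noise level $B$ of the maps.

The original proof establishes one recursion for the shifts and another for the iterates, and then combines them. Neither recursion is needed. Let $a$ be the error of the shifts and $u$ the vector to be compressed. For deterministic maps, one expansion of the Lyapunov function leaves us with the left side of
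\begin{equation}\label{eq:idea}
2\sqn{a}+8\ev{a,u}+5\sqn{u}=6\sqn{a+u}-\sqn{2a+u},
\end{equation}
and $\sqn{a+u}$ is exactly what the Lipschitz assumption bounds. For random maps, the same identity acquires one variance term.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem by this single computation (Appendix~\ref{app:main}). We obtain the published inequality, with all its constants, whenever the maps have no noise at the solution. This includes all deterministic maps and the whole case $B=0$. We also obtain it for arbitrary noise when the stepsize satisfies $\eta\le 1/(1+8\omega)$.
\item In the remaining case, the computation gives the same inequality with an explicit term added to $B$.
\item We show that some correction is unavoidable. The published inequality has counterexamples for every stepsize $\eta>2/(1+\omega)$, and our added term has the right order.
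\end{itemize}

\subsection{Related Work}

\textbf{Compressed Iterates}. Khaled and Richt\'arik~\cite{gdci} analyzed gradient descent with compressed iterates on one node. The algorithms, the Lyapunov function and the stepsizes below are those of~\cite{source}.\footnote{All our comments concern the arXiv text of December 2019. The authors also posted a manuscript revised in February 2021, whose statements we have not compared with that text.} Shulgin and Richt\'arik~\cite{shift} later improved the rates in the special case of gradient maps. For general maps, we know of no proof other than the original one.

\textbf{Learned Shifts}. The shift update comes from the DIANA method~\cite{diana,diana2}. Gorbunov et al.~\cite{unified} turned its analysis by two coupled inequalities into a general scheme, and Condat and Richt\'arik~\cite{murana} extended the method to dependent compressors. For stochastic gradients, it is known that compression amplifies the noise even when shifts are used~\cite[Table~2]{unified}. Philippenko and Dieuleveut~\cite{artemis} bound this effect by the variance at the optimum and also prove a lower bound. Our correction is the fixed point counterpart of that phenomenon.

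\textbf{Proofs by Squares}. Certifying the decrease of a potential by an explicit square is a standard device; see e.g.\ Taylor and Bach~\cite{taylor}. Identity~\eqref{eq:idea} does the work of both the polarization step and Young's inequality in~\cite{source}. The square in it, which~\cite{source} discards, is what lets us treat random maps without shrinking the stepsize.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:one} states the result for one node, and Section~\ref{sec:many} states it for a network, together with the lower bound. All proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Distributed fixed point}

Let $s=(s_1,\dots,s_n)$ have independent components. Node $i$ holds a measurable map $(x,s_i)\mapsto\cT_i(x,s_i)\in\R^d$, integrable in $s_i$ for each $x\in\R^d$. We write $\cT(x,s):=\frac1n\sum_{i=1}^n\cT_i(x,s_i)$.

\begin{assumption}\label{a:contr}
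For some $x^\star\in\R^d$, $\rho\in(0,1)$ and $B\ge0$,
\[
\E\sqn{\cT(x,s)-x^\star}\le(1-\rho)\sqn{x-x^\star}+B\qquad\text{for all }x\in\R^d.
\]
\end{assumption}

\begin{assumption}\label{a:lip}
For some $c\ge0$,
\[
\frac1n\sum_{i=1}^n\E\sqn{\cT_i(x,s_i)-\cT_i(x^\star,s_i)}\le c^2\sqn{x-x^\star}\qquad\text{for all }x\in\R^d.
\]
\end{assumption}

Assumption~\ref{a:lip} follows from the hypothesis used in~\cite{source}, namely $\E\sqn{\cT_i(x,s_i)-\cT_i(y,s_i)}\le c_i^2\sqn{x-y}$ with $c^2=\frac1n\sum_ic_i^2$.\footnote{That hypothesis is printed with $c_i$ in place of $c_i^2$, but is applied with $c_i^2$. The printed form also implies Assumption~\ref{a:lip} if $c\ge1$, since then $\frac1n\sum_ic_i\le c\le c^2$. For $c<1$ the square is necessary; see the end of Appendix~\ref{app:lower}.}

For a random vector $X$, let $\bar X:=\E X$ and $\Var X:=\E\sqn{X-\bar X}$. The \emph{noise at the solution} is
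\[
V:=\Var\cT(x^\star,s)=\frac1{n^2}\sum_{i=1}^n\Var\cT_i(x^\star,s_i).
\]
Taking $x=x^\star$ in Assumption~\ref{a:contr} shows that $V\le B$. Thus $V=0$ if $B=0$, and also if the maps are deterministic.

\subsection{Compression operator}

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent components and be independent of $s$. Node $i$ compresses a vector $v$ into $\cC(v,\xi_i)$, where $\cC$ is measurable.

\begin{assumption}\label{a:comp}
For some $\omega\ge0$, all $i$ and all $v\in\R^d$,
\[
\E\,\cC(v,\xi_i)=v\qquad\text{and}\qquad\E\sqn{\cC(v,\xi_i)-v}\le\omega\sqn{v}.
\]
\end{assumption}

Iteration $k$ of each algorithm uses a fresh independent copy $(s^k,\xi^k)$ of $(s,\xi)$. For a stepsize $\eta\in(0,1]$, our bounds involve the constant
\begin{equation}\label{eq:Bprime}
B':=\begin{cases}
B&\text{if }\eta\le\dfrac1{1+8\omega},\\[2mm]
B+32\,\eta\,\omega V&\text{otherwise.}
\end{cases}
\end{equation}
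In the stepsize conditions, a fraction with denominator zero is read as $+\infty$.

\section{Results in the case $n=1$}\label{sec:one}

With one node we drop the index $i$, and the method reads as follows.

\begin{algorithm}[H]
\caption{Variance reduced method on one node \cite[Algorithm~2]{source}}\label{alg:one}
\begin{algorithmic}
\State {\bf Input}: $x^0,h^0\in\R^d$ and stepsizes $\alpha,\eta$
\For{$k=0,1,2,\ldots$}
\State $\delta^{k+1}=\cC(\cT(x^k,s^k)-h^k,\xi^k)$
\State $h^{k+1}=h^k+\alpha\delta^{k+1}$
\State $x^{k+1}=(1-\eta)x^k+\eta(h^k+\delta^{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{a:contr}--\ref{a:comp}, run Algorithm~\ref{alg:one} with $0<\alpha\le\frac1{1+\omega}$ and $0<\eta\le\min\{1,\frac{\rho}{12\omega c^2}\}$. Then $\Psi^k:=\sqn{x^k-x^\star}+\frac{4\eta^2\omega}{\alpha}\E_s\sqn{h^k-\cT(x^\star,s)}$ obeys, for all $k\ge0$,
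\[
\E\Psi^k\le\Big(1-\frac{\min\{\alpha,\eta\rho\}}2\Big)^k\Psi^0+\frac{2\eta B'}{\min\{\alpha,\eta\rho\}}.
\]
\end{theorem}

When $B'=B$, this is the inequality of \cite[Theorem~2]{source}.

\subsection{Examples}

\subsubsection*{Deterministic maps}
Gradient descent, gradient descent ascent and the splitting methods considered in~\cite{source} have $V=0$. For them, $B'=B$ at every stepsize.

\subsubsection*{Stochastic maps}
For (proximal) stochastic gradient descent, $V$ is usually positive. Suppose that $c\ge1$ and $\omega\ge\rho/4$. Every admissible stepsize then satisfies $\eta\omega\le\frac1{12}$ and $\eta\le\frac13$. Hence $\eta(1+8\omega)\le1$, and again $B'=B$.

\section{The case $n>1$}\label{sec:many}

In a network, each node has its own shift and the server averages the decoded messages. The statements of this section hold for every $n\ge1$.

\begin{algorithm}[H]
\caption{Variance reduced method on $n$ nodes \cite[Algorithm~4]{source}}\label{alg:many}
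\begin{algorithmic}
\State {\bf Input}: $x^0,h_1^0,\dots,h_n^0\in\R^d$ and stepsizes $\alpha,\eta$
\For{$k=0,1,2,\ldots$}
\For{each node $i$}
\State $\delta_i^{k+1}=\cC(\cT_i(x^k,s_i^k)-h_i^k,\xi_i^k)$
\State $h_i^{k+1}=h_i^k+\alpha\delta_i^{k+1}$
\EndFor
\State $x^{k+1}=(1-\eta)x^k+\frac\eta n\sum_{i=1}^n(h_i^k+\delta_i^{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:contr}--\ref{a:comp}, run Algorithm~\ref{alg:many} with
\[
0<\alpha\le\frac1{1+\omega}\qquad\text{and}\qquad0<\eta\le\min\Big\{1,\frac{\rho n}{12\omega c^2}\Big\},
\]
and set
\[
\Psi^k:=\sqn{x^k-x^\star}+\frac{4\eta^2\omega}{\alpha n^2}\sum_{i=1}^n\E_{s_i}\sqn{h_i^k-\cT_i(x^\star,s_i)}.
\]
Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\E\Psi^k\le\Big(1-\frac{\min\{\alpha,\eta\rho\}}2\Big)^k\Psi^0+\frac{2\eta B'}{\min\{\alpha,\eta\rho\}}.
\end{equation}
\end{theorem}

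Theorem~4 of~\cite{source} takes the largest admissible $\eta$ and asserts~\eqref{eq:main} with $B$ in place of $B'$. Theorem~\ref{thm:main} gives exactly this assertion when $\omega V=0$ or $\eta\le1/(1+8\omega)$. The next result shows that the assertion is false in general, even for the distance to $x^\star$ alone.

\begin{theorem}\label{thm:lower}
Fix $\omega>0$, $\alpha\in(0,\frac1{1+\omega}]$, $\eta\in(0,1]$ and $\varepsilon\in(0,1)$. There is an instance of Assumptions~\ref{a:contr}--\ref{a:comp} with $1$-Lipschitz maps, $c=1$, $B=V>0$, $\eta=\frac{\rho n}{12\omega c^2}$ and $\eta\rho\le\alpha$, on which Algorithm~\ref{alg:many}, from any starting point, satisfies
\[
\liminf_{k\to\infty}\E\sqn{x^k-x^\star}\ge(1-\varepsilon)\,\eta(1+\omega)\frac B\rho.
\]
\end{theorem}

On these instances the published bound tends to $2B/\rho$. Taking $\varepsilon$ small, we see that it fails whenever $\eta>2/(1+\omega)$. In the second case of~\eqref{eq:Bprime} we have $1<\eta(1+8\omega)$, and therefore $B'\le40\eta(1+\omega)B$. So in that case the additive term of~\eqref{eq:main} is attained up to an absolute factor. For $V>0$ and $\frac1{1+8\omega}<\eta\le\frac2{1+\omega}$, we do not decide whether the published constant is valid; there $B'\le65B$.

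The gap in~\cite{source} lies in the use of its Lemma~2. That lemma compares $h_i^{k+1}$ with $\cT_i(x^\star,s_i^k)$, although $h_i^{k+1}$ depends on $s_i^k$, while $\Psi^{k+1}$ calls for an independent sample. Given the past, the two mean squared distances differ by $2\alpha$ times the trace of the cross-covariance of $\cT_i(x^k,s_i)$ and $\cT_i(x^\star,s_i)$. This difference vanishes if $V=0$, but not in general.

\subsection{Examples}

\subsubsection*{Distributed gradient descent}
For $\cT_i(x)=x-\gamma\nabla f_i(x)$ we have $V=0$, however much the functions $f_i$ differ. Heterogeneous data alone never triggers the correction.

\subsubsection*{Distributed stochastic gradient descent}
The instances of Theorem~\ref{thm:lower} are stochastic gradient steps on $x^2/2$ with additive noise. Take $\omega=3$, $\alpha=\rho=\frac14$ and $n=144$, so that $\eta=1$. The published bound tends to $8B$, whereas~\eqref{eq:lower} below gives $\liminf_k\E\sqn{x^k-x^\star}\ge16B$.

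\appendix
\part*{Appendix}

\section{Basic Facts}

Variances of independent vectors add, and $\E\sqn{X}=\sqn{\bar X}+\Var X$. For vectors $v,z$ we have the usual identity
\begin{equation}\label{eq:convex}
\sqn{(1-\eta)v+\eta z}=(1-\eta)\sqn v+\eta\sqn z-\eta(1-\eta)\sqn{z-v}.
\end{equation}
For square integrable random vectors $a,u$, identity~\eqref{eq:idea} becomes
\begin{equation}\label{eq:square}
2\E\sqn a+8\ev{\bar a,\bar u}+5\E\sqn u=6\E\sqn{a+u}+R,
\end{equation}
where the square in the remainder can be completed in either of two ways:
\begin{equation}\label{eq:R}
R=32\Var a-\E\sqn{u+6a-4\bar a}=8\Var u-\E\sqn{2a+3u-2\bar u}.
\end{equation}
Indeed, each of these three descriptions of $R$ expands to $8\ev{\bar a,\bar u}-4\E\sqn a-12\E\ev{a,u}-\E\sqn u$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Setting $n=1$ below proves Theorem~\ref{thm:one} as well. Condition on everything before iteration $k$. Put $w:=\eta^2\omega/n^2$ and $r:=\sqn{x^k-x^\star}$, and let $a,u,\delta\in\R^{nd}$ have the blocks
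\[
a_i:=h_i^k-\cT_i(x^\star,s_i^k),\qquad u_i:=\cT_i(x^k,s_i^k)-h_i^k,\qquad\delta_i:=\cC(u_i,\xi_i^k).
\]
Then $\Psi^k=r+\frac{4w}\alpha\E\sqn a$, where $\E\sqn a=\sqn{\bar a}+n^2V$. The iteration replaces $\bar a$ by $\bar a+\alpha\delta$, and $x^k$ by
\[
x^{k+1}=y+\frac\eta n\sum_{i=1}^n(\delta_i-u_i),\qquad\text{where }y:=(1-\eta)x^k+\eta\cT(x^k,s^k).
\]
Given $s^k$, the errors $\delta_i-u_i$ are independent and centered, with variances at most $\omega\sqn{u_i}$. In particular $\E\delta=\bar u$ and $\alpha\E\sqn\delta\le\alpha(1+\omega)\E\sqn u\le\E\sqn u$. Expanding $\Psi^{k+1}$ gives
\begin{align}
\E\Psi^{k+1}
&\le\E\sqn{y-x^\star}+w\E\sqn u+\frac{4w}\alpha\Big(\E\sqn a+2\alpha\ev{\bar a,\bar u}+\alpha\E\sqn u\Big)\notag\\
&\overset{\eqref{eq:square}}{=}\E\sqn{y-x^\star}+6w\E\sqn{a+u}+\Big(1-\frac\alpha2\Big)\frac{4w}\alpha\E\sqn a+wR.\label{eq:step}
\end{align}
The first two terms are the subjects of Assumptions~\ref{a:contr} and~\ref{a:lip}:
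\[
\E\sqn{y-x^\star}\overset{\eqref{eq:convex}}{\le}(1-\eta\rho)r+\eta B-\frac{\eta(1-\eta)}{n^2}\Var u,
\qquad
6w\E\sqn{a+u}\le6wnc^2r\le\frac{\eta\rho}2r.
\]
Here we used $\E\sqn{\cT(x^k,s^k)-x^k}\ge\Var\cT(x^k,s^k)=n^{-2}\Var u$ on the left, and the bound on $\eta$ on the right.

By~\eqref{eq:R}, the leftover $wR-\eta(1-\eta)n^{-2}\Var u$ is always at most $32w\Var a=32\eta^2\omega V$, and it is at most $0$ if $8\eta\omega\le1-\eta$. So~\eqref{eq:step} yields
\[
\E\Psi^{k+1}\le\Big(1-\frac{\min\{\alpha,\eta\rho\}}2\Big)\Psi^k+\eta B'.
\]
Averaging over the past and summing a geometric series proves~\eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $n$ large, and set $\rho:=12\eta\omega/n$ and $q:=\sqrt{1-\rho}$, so that $\rho\le\alpha<1$ and $q\ge1-\varepsilon$. In dimension $d=1$, let
\[
\cT_i(x,s_i)=qx+s_i,\qquad\cC(v,\xi_i)=\xi_iv,
\]
where $s_i$ is a uniform random sign, and $\xi_i$ equals $1+\omega$ with probability $1/(1+\omega)$ and $0$ otherwise. The assumptions hold with $x^\star=0$, $c=1$ and $B=V=1/n$. With $u_i=qx^k+s_i^k-h_i^k$, the update is
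\[
x^{k+1}=\big(1-\eta(1-q)\big)x^k+\frac\eta n\sum_{i=1}^ns_i^k+\frac\eta n\sum_{i=1}^n(\xi_i^k-1)u_i.
\]
These $2n+1$ summands are orthogonal in $L^2$. Moreover $\E(\xi_i^k-1)^2=\omega$ and $\E u_i^2\ge1$. Hence
\begin{equation}\label{eq:lower}
\E(x^{k+1})^2\ge\big(1-\eta(1-q)\big)^2\,\E(x^k)^2+\eta^2(1+\omega)B.
\end{equation}
Since $0<1-(1-\eta(1-q))^2\le2\eta(1-q)=2\eta\rho/(1+q)$, iterating~\eqref{eq:lower} gives
\[
\liminf_{k\to\infty}\E(x^k)^2\ge\frac{1+q}2\,\eta(1+\omega)\frac B\rho\ge(1-\varepsilon)\,\eta(1+\omega)\frac B\rho,
\]
which is the claim.\qed

\paragraph{One node.} A correction is needed for $n=1$ too. Use maps and a compressor of the same form, with $q=c=\frac14$, $\rho=\frac{15}{16}$, $\omega=1$ and $\alpha=\frac12$. The largest admissible stepsize is $\eta=1$, and $B=V=1$. Then $\Psi^k\ge4\eta^2\omega V/\alpha=8$ for all $k$, while the bound of \cite[Theorem~2]{source} tends to $4$.

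\paragraph{The exponent of $c_i$.} Let $n=d=1$ and $\cT(x)=x/10$, so that $\rho=0.99$ and $B=0$, and use the compressor above with $\omega=100$. Reading the Lipschitz hypothesis with $c_1$ instead of $c_1^2$ would allow $c=1/100$, and hence $\eta=1$. From $x^0=1$ and $h^0=0$ we get $\E\Psi^1\ge\E(x^1)^2=1.01>1=\Psi^0$, so the theorem fails under that reading.

\end{document}
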